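# Exchanging Contexts: A Short Proof That NESS Causes Are HP Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern (2008) gave four conditions under which a cause according to his causal NESS test is a cause according to the Halpern–Pearl (HP) definition. This theorem is derived here, at full strength, from one identity: changing the context amounts to replacing the set of manipulated variables by its symmetric difference with a fixed set. In addition, Halpern's converse theorem is shown to be false as stated, and the same identity is used to prove a corrected version.

## 1 Introduction

Why is lightning a cause of a fire that arsonists would have started anyway? The HP definition (Halpern and Pearl 2005) answers by intervening: if we stop the arsonists, the fire depends on the lightning. The NESS test (Hart and Honoré 1985; Wright 1985) asks instead for a necessary element of a sufficient set. In Halpern's (2008) formalization, it answers by varying the background circumstances, or *context*: lightning suffices even on a day when the arsonists stay home.

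Halpern's main result connecting the two accounts, his Theorem 5.4, gives conditions under which a NESS cause is an HP cause. The idea of my proof can be seen with two arsonists. Stopping the first on a day when both would act has the same effect as forcing the second to act on a day when neither would. In general, stopping a set of arsonists in one context is like forcing the complementary set in the other. This correspondence turns the tests made by the HP definition into tests that a NESS cause is already known to pass.

The closest earlier work is Halpern's own proof, which is in an appendix contained in the LaTeX source of his arXiv paper. I know of no other. The choice of HP witness below is his, as is the device of fixing a certain set of variables before changing context. What I add is the correspondence, which settles both halves of the HP condition AC2 and replaces the chain of derivations in his proof.

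Other comparisons of the two accounts concern different definitions or special models. Beckers (2021a, 2021b) develops other formalizations of NESS, and argues that Halpern's does not capture Wright's intent. For monotone models, Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026) and Du and Chen (2026) relate minimal sufficient sets to versions of the HP definition.

Sections 2 and 3 supply the definitions, Section 4 states the theorem and the identity, and Section 5 examines two companion claims of Halpern's. The proofs are in the appendix.

## 2 Causal Models

A *causal model* $M$ has exogenous variables, a finite set $\mathcal V$ of endogenous variables, and an equation giving each endogenous variable as a function of the other variables. A *context* $\vec u$ is a setting of the exogenous variables. Models are assumed acyclic, so the equations have exactly one solution in each context.

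A *primitive event* has the form $X=x$, with $X\in\mathcal V$. Throughout, $\varphi$ is a Boolean combination of primitive events. An *intervention* $I$ is a set of primitive events about distinct variables; it replaces the equations of those variables by the indicated constants. I write $(M,\vec u)\models[I]\varphi$ if the resulting solution in context $\vec u$ satisfies $\varphi$, and omit $[I]$ if $I$ is empty. Two contexts *agree on $\varphi$ under $I$* if $[I]\varphi$ has the same truth value in both. If $\vec b$ is a setting of a set of variables that includes $\vec D$, then $\vec D=\vec b$ denotes its restriction to $\vec D$.

I need one standard fact (Galles and Pearl 1998).

**Composition.** *If the solution under $I$ satisfies every event in $J$, then it is also the solution under $I\cup J$ in the same context.*

Indeed, it satisfies all the equations in force under $I\cup J$, and these have only one solution.

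## 3 The HP Definition of Actual Cause

Fix $M$ and the actual context $\vec u$. Let $\vec a$ be the setting of $\mathcal V$ that solves the equations in $\vec u$. The *actual events* are the primitive events true in $\vec a$.

**Definition 3.1** (Halpern and Pearl 2005). $\vec X=\vec x$ is an *HP cause* of $\varphi$ in $(M,\vec u)$ if:

- **AC1.** $(M,\vec u)\models \vec X=\vec x\wedge\varphi$.
- **AC2.** There are *witnesses* $\vec W\subseteq\mathcal V-\vec X$, $\vec w$, and $\vec x'$ such that, if $\vec b$ is the setting equal to $\vec w$ on $\vec W$ and to $\vec a$ elsewhere, then
  - (a) $(M,\vec u)\models[\vec X=\vec x',\vec W=\vec b]\neg\varphi$;
  - (b) $(M,\vec u)\models[\vec X=\vec x,\vec D=\vec b]\varphi$ for all $\vec D\subseteq\mathcal V-\vec X$.
- **AC3.** No proper subconjunction of $\vec X=\vec x$ satisfies AC1 and AC2.

AC2(b) is usually written with two quantified sets: a subset of $\vec W$, set to $\vec w$, and a subset of the remaining variables, set to their actual values. These are just $\vec D\cap\vec W$ and $\vec D-\vec W$. AC3 is automatic for a single conjunct, since for the empty conjunction (a) contradicts (b) with $\vec D=\vec W$.

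## 4 The Causal NESS Test

A set $\mathbf S$ of actual events is *strongly sufficient* for $\varphi$ in $(M,\vec u)$ if $[I]\varphi$ holds in every context, for every set $I\supseteq\mathbf S$ of actual events.

**Definition 4.1** (Halpern 2008). $\vec X=\vec x$ is a *NESS cause* of $\varphi$ in $(M,\vec u)$ if there is a *witness* $\mathbf S$ containing its conjuncts such that:

- **NT1.** $\mathbf S$ consists of actual events.
- **NT2.** $\mathbf S$ is strongly sufficient for $\varphi$.
- **NT3.** $\mathbf S-\{\vec X=\vec x\}$ is not strongly sufficient for $\varphi$.
- **NT4.** No proper subconjunction of $\vec X=\vec x$ satisfies NT1–3 with any witness.

Replacing "every context" by "every context in $U$" defines a NESS cause *with respect to $U$*.

NESS causes are single conjuncts (Halpern's Theorem 5.3). The reason, essentially his, is as follows. Delete the conjuncts from $\mathbf S$ one at a time. The first whose deletion destroys strong sufficiency satisfies NT1–3 on its own, with the set from which it was deleted as witness. By NT4 it is the whole cause.

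The main theorem can therefore be stated for a single event.

**Theorem 4.2** (Halpern's Theorem 5.4). *Let $X=x$ be a NESS cause of $\varphi$ in $(M,\vec u)$ with witness $\mathbf S$. Suppose that there are a context $\vec u'$ and a possibly empty set $\vec T\subseteq\mathcal V$ of variables not occurring in $\mathbf S$ such that:*

- **SH1.** $(M,\vec u')\models[\mathbf S-\{X=x\}]\neg\varphi$.
- **SH2.** *In each of $\vec u$ and $\vec u'$, every variable in $\vec T$ keeps its value however all the other endogenous variables are set.*
- **SH3.** *The contexts $\vec u$ and $\vec u'$ agree on $\varphi$ under every intervention that sets at least $X$ and $\vec T$.*
- **SH4.** *$(M,\vec u)\models[X=x,I]\,\mathbf S$ for every intervention $I$ on variables not occurring in $\mathbf S$.*

*Then $X=x$ is an HP cause of $\varphi$ in $(M,\vec u)$.*

Halpern also assumes that no variable of $\vec T$ occurs in $\varphi$; this is not needed.

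The following lemma is the general form of the observation about arsonists. Here $\triangle$ denotes symmetric difference.

**Lemma 4.3.** *Let $\vec T\subseteq\mathcal V-\{X\}$ satisfy SH2, and obtain $\vec b$ from $\vec a$ by giving the variables in $\vec T$ their values in $\vec u'$. Let $\vec D\subseteq\mathcal V-\{X\}$, and suppose that $\vec u$ and $\vec u'$ agree on $\varphi$ under every setting of $\{X\}\cup\vec D\cup\vec T$. Then, for every value $y$ of $X$,*

$$(M,\vec u)\models[X=y,\ \vec D=\vec b]\varphi\quad\text{iff}\quad(M,\vec u')\models[X=y,\ \vec D\triangle\vec T=\vec a]\varphi.\tag{1}$$

AC2 consists of statements of the form on the left, while NT2 and SH1 supply statements of the form on the right.

## 5 The Converse, and Conjunctive Causes

Nothing in this section is used to prove Theorem 4.2.

Suppose that $X=x$ is an HP cause of $\varphi$ in $(M,\vec u)$ with witnesses $\vec W,\vec w,x'$. Split $\vec W$ into disjoint sets $\vec R$ and $\vec T$, where $\vec w$ agrees with $\vec a$ on $\vec R$. Halpern's Theorem 5.5 asserts that $X=x$ is a NESS cause with respect to $\{\vec u,\vec u'\}$ if:

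- **SN1.** $(M,\vec u')\models[\vec R=\vec w](X=x'\wedge\vec T=\vec w)$.
- **SN2.** $(M,\vec u')\models[X=x,\vec R=\vec w,I](\vec T=\vec w)$ for every intervention $I$ on variables outside $\{X\}\cup\vec W$.
- **SN3.** $\vec u$ and $\vec u'$ agree on $\varphi$ under every intervention that sets at least $X$ and $\vec W$.

The printed statement is ambiguous about the context in which $\vec R=\vec w$ holds, and about whether SN3 covers all settings of $\vec W$. The next example refutes it on each reading.

**Example 5.1.** Consider a variant of Hall's (2004) rock-throwing story with binary variables $ST$ (Suzy throws), $BT$ (Billy throws), $SH$ (Suzy hits), and $BS$ (the bottle shatters). The context determines $ST$ and $BT$, and

$$SH=ST,\qquad BS=ST\vee(BT\wedge\neg SH).$$

Both children throw in $\vec u$, so all actual values are 1. Neither throws in $\vec u'$.

Then $BT=1$ is an HP cause of $BS=1$, with $\vec W=\{ST,SH\}$, $\vec w=(0,0)$, and $x'=0$. AC1 and AC2(a) are immediate. For AC2(b), we may assume that $BS$ is not set, since it could only be set to 1. If $ST$ is not set, then $ST=1$. If it is set, then $SH=0$. Either way the bottle shatters.

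Take $\vec R=\emptyset$. SN1 is clear, SN2 holds because neither $BT$ nor $BS$ affects $ST$ or $SH$, and SN3 holds because the context acts only through $ST$ and $BT$.

However, $BT=1$ has no NESS witness with respect to $\{\vec u,\vec u'\}$. A candidate containing $ST=1$ or $BS=1$ violates NT3. Any other candidate is contained in $\{BT=1,SH=1\}$. It violates NT2, because $(M,\vec u')\models[BT=1,SH=1](BS=0)$. ∎

The trouble is that SN2 lets the variables in $\vec T$ influence one another. SH2 excludes this, and then (1) can be read from left to right.

**Theorem 5.2.** *With $X=x$, $\vec R$, and $\vec T$ as at the start of this section, suppose that SN1 and SN3 hold and that $\vec T$ satisfies SH2. Then $X=x$ is a NESS cause of $\varphi$ in $(M,\vec u)$ with respect to $\{\vec u,\vec u'\}$.*

Influence within $\vec W$ also defeats Halpern's Proposition 3.5. It says that an HP cause $\vec X=\vec x$ is a single conjunct if no intervention outside $\vec X$ can change $\vec X$.

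**Example 5.3.** Let the context directly set binary variables $X_1$, $X_2$, and $A$ to 1, and let

$$B=A\vee\neg(X_1\wedge X_2),\qquad Y=A\vee\bigl(\neg B\wedge(X_1\vee X_2)\bigr).$$

All actual values are 1. The conjunction $X_1=1\wedge X_2=1$ satisfies AC1 and AC2 for $Y=1$, with $\vec W=\{A,B\}$ and $\vec w=\vec x'=(0,0)$. For AC2(b), note that when $X_1=X_2=1$ the equations become $B=A$ and $Y=A\vee\neg B$, so the check in Example 5.1 applies.

Suppose that $X_1=1$ alone satisfied AC2. Then $Y\notin\vec W$, since otherwise (a) would contradict (b). So (a) requires the witness to set $A=0$. Next, (b) with $\vec D=\{A,B\}$ requires it to set $B=0$, and then (a) requires it to set $X_2=0$. But the intervention $X_1=1,X_2=0,A=0$ gives $B=1$ and $Y=0$, contradicting (b). The case of $X_2=1$ is symmetric. Thus the conjunction is an HP cause, although no endogenous variable affects $X_1$ or $X_2$. ∎

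## 6 Discussion

Halpern's proof of Theorem 4.2 first shows that the alternative value of $X$ differs from $x$, and then argues separately for AC2(a). It reaches AC2(b) through six successive causal formulas involving four auxiliary sets of variables. In the proof below, the first step is unnecessary, one set $\vec D$ replaces the four, and both parts of AC2 follow by substitution into (1).

The identity also explains why the theorem holds. Under SH2 and SH3, and once $\mathbf S$ is imposed, AC2(b) in $\vec u$ and strong sufficiency in $\vec u'$ are the same family of tests, indexed differently. The only role of SH4 is to let us impose $\mathbf S$.

## Appendix: Proofs

**Proof of Lemma 4.3.** By SH2, the equation of each variable in $\vec T$ is a constant in each of the two contexts. The constant is given by $\vec a$ in $\vec u$ and by $\vec b$ in $\vec u'$. Consider the intervention

$$J:\qquad X=y,\quad \vec D=\vec b,\quad \vec T-\vec D=\vec a.$$

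It extends the intervention on the left of (1) by $\vec T-\vec D=\vec a$, which changes no equation in $\vec u$. Since $\vec a$ and $\vec b$ agree outside $\vec T$, it extends the intervention on the right by $\vec T\cap\vec D=\vec b$, which changes no equation in $\vec u'$. By hypothesis, the two contexts agree on $\varphi$ under $J$. ∎

**Proof of Theorem 4.2.** Write $\mathbf S=\{X=x,\vec R=\vec a\}$ with $X\notin\vec R$. Take $\vec b$ as in Lemma 4.3, let $\vec W=\vec R\cup\vec T$, and let $\vec w$ be the restriction of $\vec b$ to $\vec W$. Since $\vec b$ equals $\vec a$ outside $\vec T$, it is the setting that appears in AC2. By SH3, (1) holds for all $\vec D$ and $y$.

For AC2(a), let $x'$ be the value of $X$ in $\vec u'$ under $\vec R=\vec a$. By SH1 and composition, $(M,\vec u')\models[X=x',\vec R=\vec a]\neg\varphi$. Since $\vec W\triangle\vec T=\vec R$, (1) with $y=x'$ and $\vec D=\vec W$ gives AC2(a).

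For AC2(b), let $\vec D\subseteq\mathcal V-\{X\}$. By SH4, the solution in $\vec u$ under $X=x,\ \vec D-\vec R=\vec b$ already satisfies $\vec R=\vec b$. By composition, it therefore does not matter which variables of $\vec R$ belong to $\vec D$, and we may assume that $\vec D\supseteq\vec R$. Then $\vec D\triangle\vec T\supseteq\vec R$, so the right side of (1) with $y=x$ holds by NT2. The left side is AC2(b).

Finally, $\mathbf S$ and $[\mathbf S]\varphi$ hold in $\vec u$ by NT1 and NT2, so composition gives AC1. AC3 is automatic. ∎

**Proof of Theorem 5.2.** By SN1 and SH2, $\vec T=\vec w$ holds in $\vec u'$, so the settings called $\vec b$ in AC2 and in Lemma 4.3 coincide. By SN3, (1) holds whenever $\vec D\supseteq\vec R$. Let $\mathbf S=\{X=x,\vec R=\vec a\}$.

AC1 gives NT1 and, with composition, NT2 in context $\vec u$. The map $\vec D\mapsto\vec D\triangle\vec T$ permutes the subsets of $\mathcal V-\{X\}$ that contain $\vec R$, so AC2(b) and (1) give NT2 in context $\vec u'$.

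AC2(a) and (1) give $(M,\vec u')\models[X=x',\vec R=\vec a]\neg\varphi$. By SN1 and composition, $X=x'$ can be dropped from this intervention, which gives NT3. NT4 holds because NT2 and NT3 are contradictory for the empty conjunction. ∎
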